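# TRANSFORMERS WITH ENDOGENOUS PRE-TRAINING: SHARP THRESHOLDS FOR DEBIASING BY PROMPTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer pre-trained on tasks with hidden confounders learns a distorted task prior. Work on endogenous in-context learning (EICL) proposes to correct the frozen model by prompting it with unconfounded examples. We determine when any such procedure can restore the accuracy of unconfounded pre-training, and how many prompts it needs. The setting is linear regression in dimension $d$, with an arbitrary bounded task prior and an arbitrary near-optimal model. With $\alpha d$ unconfounded examples and isotropic Gaussian confounding of strength $\rho$, there are three regimes. If $\rho(1+\sqrt\alpha)<1$, **one prompt** suffices. If $\rho\sqrt\alpha<1<\rho(1+\sqrt\alpha)$, **exponentially many prompts** are necessary and sufficient. If $\rho\sqrt\alpha>1$, **no number of prompts** suffices. When correction fails, there are priors for which unconfounded pre-training gives vanishing error, while the confounded model cannot improve on ridge regression. The main tool is a dimension-free information inequality between random-design regression and the Gaussian sequence model.

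## 1 INTRODUCTION

In-context learning (ICL) is useful because pre-training supplies a prior over tasks, so that a few examples go a long way (Xie et al., 2022; Raventós et al., 2023). When the pre-training data are observational, hidden confounders distort that prior.

The EICL paper (Anonymous) raised this problem for linear attention with a Gaussian task prior. It proposed DDbias, which prompts the frozen model with unconfounded examples and then with their residuals, and it argued that the result is consistent as the number of examples grows. Least squares is also consistent, however, and uses no transformer. Consistency therefore does not tell us whether the benefit of pre-training survives. Two questions remain:

1. *Can prompting recover the accuracy that unconfounded pre-training would have given?*
2. *When it can, how many prompts are needed?*

We answer both in the minimax sense, over all bounded priors, all accurate models and all adaptive prompting schemes. Our contributions are:

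- **A sharp threshold for recovery.** Recovery is possible for every prior with fewer than $d/\rho^2$ unconfounded examples, and impossible for some prior with more. The positive result assumes only that the usual ICL loss is nearly minimized.
- **A second sharp threshold for its cost.** At a smaller sample size, the number of prompts jumps from one to $e^{\Theta(d)}$. Below it, we give an explicit one-prompt method.
- **An information inequality for arbitrary priors.** Up to $O(n^{4/5})$ nats, $n$ regression examples reveal no more about any latent variable than one observation of the coefficient in Gaussian noise of variance $1/n$.

## 2 PRELIMINARIES AND PROBLEM SETTING

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The ball of fixed radius $R$ in $\mathbb R^d$ is $\mathbb B$. Logarithms are natural. Constants $c,C>0$ do not depend on $d$, the prior or the model.

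### 2.1 In-context learning with endogenous pre-training

**Data generation.** A task has causal coefficient $w\sim\pi$, where $\pi$ is any law on $\mathbb B$. Its examples satisfy $y=w\cdot x+\epsilon$ with $x\sim N(0,I_d)$.

During pre-training, $(x,\epsilon)$ is jointly Gaussian within a task, with confounding vector $r=\mathbb E[x\epsilon]$. Thus $\epsilon=r\cdot x+\xi$ with $\xi$ independent of $x$, and we take $\xi\sim N(0,1)$. Each task has its own $r\sim\nu=N(\bar r,\Gamma)$, independent of $w$. Pre-training examples therefore follow
$$y=z\cdot x+\xi,\qquad z=w+r\sim\mu:=\pi*\nu .$$
Unlike Assumption 2 of the EICL paper, this keeps the covariate law fixed, so covariates alone reveal nothing about $r$.

At test time we draw a new $w\sim\pi$ and observe $n$ unconfounded examples $D_n=(X,Y)$, where $Y=Xw+\xi$ and $\xi\sim N(0,I_n)$.

**Frozen model.** A prompt is a pair $(A,v)\in\mathbb R^{k\times d}\times\mathbb R^k$, for any $k\ge0$. A model returns a *meta-weight* $f(A,v)\in\mathbb R^d$ and predicts $f(A,v)\cdot x$ at a query $x$. It may use fresh randomness at each call. A model that is nonlinear in the query can be replaced by its best linear fit in $x$, which does not increase its loss.

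**Definition 1 (Accuracy).** The excess ICL loss of $f$ at a design $A$ is
$$\mathbb E\big|f(A,v)-\mathbb E[z\mid A,v]\big|^2,\qquad z\sim\mu,\quad v=Az+\xi .$$
The model is *$\tau$-accurate* if this is at most $\tau$ for every $A$. It is *$\tau$-trained* if, for every $k$, its average over standard Gaussian $A\in\mathbb R^{k\times d}$ is at most $\tau$.

### 2.2 Debiasing by prompting

Ideal unconfounded pre-training would give the Bayes risk
$$\operatorname{mmse}_\pi(n)=\mathbb E\big|w-\mathbb E[w\mid D_n]\big|^2 .$$

**Problem 1 (Repair).** A *scheme* knows $R$ and $\nu$, but not $\pi$. It sees $D_n$, sends adaptively chosen prompts to $f$, and outputs $\hat w$. Its risk $\mathbb E|\hat w-w|^2$ is its excess prediction error on an unconfounded query. It is an *$\eta$-repair* if
$$\mathbb E|\hat w-w|^2\le \operatorname{mmse}_\pi(\lfloor(1-\eta)n\rfloor)+\eta$$
for every $\pi$ and every $\tau$-accurate $f$. Let $T_d(\eta)$ be the least number of prompts used by an $\eta$-repair, or $\infty$ if none exists.

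DDbias is a scheme with two prompts. Without confounding, one prompt is always a repair once $\tau\le\eta$.

**Assumption 1 (Proportional regime).** As $d\to\infty$, $n/d\to\alpha\in(0,\infty)$. The matrix $\Gamma$ is positive definite, and the eigenvalue distribution of $d\Gamma$ converges. Moreover $d\|\Gamma\|\to\rho^2\in(0,\infty)$, the right endpoint of the limiting support.

Under this assumption the eigenvalue distribution of $X\Gamma X^\top$ converges almost surely, and $\|X\Gamma X^\top\|$ converges to the right endpoint $\lambda$ of its limiting support (Bai & Silverstein, 1998). For $\Gamma=\rho^2I/d$, we have $\lambda=\rho^2(1+\sqrt\alpha)^2$.

### 2.3 What is achievable without pre-training

Under the prior $N(0,PI/d)$, the Bayes rule is ridge regression. Its risk converges to the positive root $\mathcal R(P)$ of
$$\frac1{\mathcal R}=\frac1P+\frac{\alpha}{1+\mathcal R}.$$
The value $\mathcal R(R^2)$ is the limiting minimax risk over $\mathbb B$, and ridge regression attains it (Dicker, 2016). A scheme with this risk has gained nothing from the model.

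## 3 WHEN CAN PROMPTING REMOVE THE BIAS, AND AT WHAT COST?

**Theorem 1 (Prompt complexity of debiasing).** *Let Assumption 1 hold, with $\tau\to0$ and $\log(1/\tau)=o(d)$. For every sufficiently small $\eta>0$ and all large $d$,*
$$T_d(\eta)=\begin{cases}1&\text{if }\lambda<1,\\ e^{\Theta(d)}&\text{if }\alpha\rho^2<1<\lambda,\\ \infty&\text{if }\alpha\rho^2>1.\end{cases}$$

For isotropic confounding with $\rho=1/2$, the two thresholds are $n=d$ and $n=4d$. Repair gets harder as $n$ grows because the benchmark improves: more examples let a cleanly pre-trained model use finer structure in $\pi$, and confounding blurs that structure.

**Theory Sketch.** (1) **Subsection 3.1** compares the information in unconfounded examples with that in a confounded task, and derives a repair whenever $\alpha\rho^2<1$. (2) **Subsection 3.2** gives both lower bounds, using priors built from random codes. (3) **Section 4** gives the one-prompt repair. Proofs are in the Appendix.

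### 3.1 What survives confounded pre-training

**Theorem 2 (Regression versus the sequence model).** *Let $U$ take finitely many values and be jointly distributed with $w\in\mathbb B$. Let $\zeta\sim N(0,I_d)$ be independent. For all $n$ and $d$,*
$$I(U;D_n)\le I\big(U;\,w+\zeta/\sqrt n\big)+C_R\,n^{4/5},$$
*where $C_R$ depends only on $R$.*

The precision matrix $X^\top X$ has mean $nI$, but its top eigenvalue is about $(\sqrt n+\sqrt d)^2$. Data processing gives only a comparison at that larger precision. Theorem 2 shows that the mean precision suffices when the prior is fixed before the design is drawn. This gap produces the middle regime of Theorem 1.

Now let $U$ index the priors that are compatible with the frozen model. If $\Gamma\prec I/n$, unconfounded examples reveal little about $U$, so one predictor serves all these priors.

**Theorem 3 (Recovery).** *Let Assumption 1 hold with $\alpha\rho^2<1$. For each $\eta\in(0,1)$ and all large $d$, there is a scheme using at most $e^{Cd}$ prompts such that, for every $\pi$ and every $\tau$-trained model,*
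$$\mathbb E|\hat w-w|^2\le\operatorname{mmse}_\pi(\lfloor(1-\eta)n\rfloor)+\frac C\eta\big(\sqrt\tau+d^{-1/5}\big).$$
*The prompts have length $O(d)$ and do not depend on $D_n$.*

### 3.2 What is lost, and what is expensive to retrieve

**Theorem 4 (Irreversible bias).** *Let Assumption 1 hold with $\alpha\rho^2>1$. For every $\delta>0$ there is $c>0$ such that the following holds for large $d$. For every scheme, with any number of prompts, there are a prior $\pi$ and a deterministic $e^{-cd}$-accurate model with*
$$\operatorname{mmse}_\pi(\lfloor(1-c)n\rfloor)\le\delta,\qquad \mathbb E|\hat w-w|^2\ge\mathcal R(R^2)-\delta. \tag{1}$$

The proof allows the scheme to see the entire description of the model. It therefore also covers fine-tuning on $D_n$.

**Theorem 5 (Exponential cost).** *Let Assumption 1 hold with $\lambda>1$. For every $\delta>0$ there is $c>0$ such that, for large $d$, every scheme with at most $e^{cd}$ prompts satisfies (1) for some prior and some randomized $e^{-cd}$-accurate model.*

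**Remark 1.** An exact model determines $\mu$, and hence determines $\pi$ by deconvolution. Theorem 4 shows that an exponentially small excess loss can destroy this information. By Theorem 3, any vanishing excess loss is harmless on the other side of the threshold.

## 4 RE-CONFOUNDING: DEBIASING WITH A SINGLE PROMPT

The idea is to let part of the label noise play the role of the confounder that the model expects. Fix $X$, and let $Y=Xw+\xi^\circ$, where $\xi^\circ\sim N(0,\Sigma)$ is independent of $w$. Unconfounded examples have $\Sigma=I$. Suppose that
$$B:=\Sigma-X\Gamma X^\top\succ0 .$$

**Step 1.** Prompt once, and set $u=f\big(B^{-1/2}X,\;B^{-1/2}(Y+X\bar r)\big)-\bar r$.

**Step 2.** Output $\hat w=u-\Gamma X^\top B^{-1}(Y-Xu)$.

**Theorem 6 (One-prompt repair).** *For every $\pi$, every $\Gamma\succeq0$, every such $X$ and every $\tau$-accurate model,*
$$\mathbb E\big|\hat w-\mathbb E[w\mid X,Y]\big|^2\le\|I+\Gamma X^\top B^{-1}X\|^2\,\tau .$$

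An exact model thus yields exactly the causal posterior mean. Step 2 *subtracts* a fit to the residuals, whereas DDbias adds one. The reason is that the model attributes part of the label noise to the task. If all tasks share one confounder, then $\Gamma=0$ and the method works at every sample size.

### 4.1 Robustness to partially confounded data and unknown confounding

Suppose that a known subset of the examples is confounded by an independent $r'\sim N(0,\Gamma')$. Theorem 6 applies with $\Sigma=I+X_c\Gamma'X_c^\top$, where $X_c$ is $X$ with the other rows set to zero.

If the prior is centered, as in the EICL paper, isotropic confounding need not be known at all.

**Proposition 1 (Unknown confounding).** *Let $n/d\to\alpha$, $\Gamma=\rho^2I/d$, $\rho(1+\sqrt\alpha)<1$ and $\tau=o(1/d)$. For each $\eta\in(0,1)$ and large $d$, there is an $\eta$-repair for centered priors that uses $d+1$ prompts and knows neither $\rho$ nor $\bar r$.*

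## 5 RELATED WORK

**Confounding and correction in ICL.** Liang et al. (2024) handle endogenous prompts with instruments. Vlontzos et al. (2026) study spurious signals for ridge-type in-context learners, and Melnychuk et al. (2026) debias prior-data fitted networks for semiparametric targets. Huang et al. (2026) correct a frozen one-layer linear-attention model under covariate shift by repeated prompting. Outside ICL, Kallus et al. (2018) and Wu et al. (2026) combine observational and experimental data. To our knowledge, none of the thresholds in Theorem 1 was previously established.

**Reusing pre-trained denoisers.** The covariance splitting in Theorem 6 appears in Bauerschmidt & Bodineau (2019) and Bruna & Han (2024). The correction is a form of Tweedie's formula, used for noisy training data by Daras et al. (2024). Our contribution there is the use as a prompt and the proof that its range is optimal.

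Gupta et al. (2024) prove computational hardness of posterior sampling from a diffusion model. Xun & Price (2026) use random codebooks for query lower bounds in diffusion sampling. Our oracle is stronger than an isotropic denoiser, since it solves every linear inverse problem under its own prior.

**Information-theoretic tools.** Theorem 4 adapts wiretap and superposition coding (Wyner, 1975; Csiszár & Körner, 1978). In that language, Theorem 2 is an approximate "less noisy" comparison. Its proof draws on the one-measurement analysis of Reeves & Pfister (2019) and the interpolation of Barbier & Macris (2019), which treat product priors. Theorem 3 uses the redundancy–capacity argument (Haussler, 1997) and averaging over sample sizes (Yang & Barron, 1999).

## 6 CONCLUSION

Restoring the benefit of unconfounded pre-training takes one prompt, takes exponentially many, or is impossible, and two spectral quantities decide which.

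The results assume Gaussian covariates and confounding. The lower bounds are worst-case, with exponentially many tasks in the prior and no limit on model size. The one-prompt method needs accuracy on a transformed design. The behavior exactly at the thresholds and the exponent in the middle regime remain open.

## APPENDIX

Appendix A proves Theorems 2 and 3. Appendix B proves the lower bounds. Appendix C proves the results of Section 4 and assembles Theorem 1. In Appendices A and B we take $\bar r=0$, which loses nothing: replace $f(A,v)$ by $f(A,v+A\bar r)-\bar r$.

## A RECOVERY BELOW THE THRESHOLD

### A.1 Entropy of a block of examples

Let $w\in\mathbb B$ and let $\mathcal G$ be a $\sigma$-field. Let $Y=Xw+\xi$ consist of $b$ examples, with $(X,\xi)$ independent of $(w,\mathcal G)$. Write $m,V$ for the mean and covariance of $w$ given $\mathcal G$, and $m_+,V_+$ for those given $(\mathcal G,X,Y)$.

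Let $q$ be the uniform mixture of the densities $N(0,sI_b)$ over $s=1+i/b$, $0\le i\le\lceil4R^2b\rceil$. Let $h$ denote differential entropy, and put
$$H(u)=\tfrac b2\,\mathbb E\log\big(2\pi e(1+|w-u|^2)\big).$$

**Lemma 1.** *With $C$ depending only on $R$:*

*(a) For $\mathcal G$-measurable $u\in\mathbb B$, $\;h(Y\mid X,\mathcal G)\le\mathbb E[-\log q(Y-Xu)]\le H(u)+C\log 2b$.*

*(b) $h(Y\mid X,\mathcal G)\ge H(m)-Cb\big(\mathbb E\|V_+\|_F^2+\mathbb E|m_+-m|^2\big)^{1/2}$.*

*(c) $\mathbb E\|V\|_F^2\le C\,\mathbb E|m_+-m|^2$.*

*Proof.* (a) The first bound is Gibbs' inequality. Given $(w,\mathcal G)$, the residual $Y-Xu$ is $N(0,SI_b)$ with $S=1+|w-u|^2$. Keep only the component of $q$ with $s\in[S,S+1/b)$. Its weight costs $C\log2b$, and the rounding costs at most $1/2$.

(b) Put $\Delta=w-m$ and $W=X\Delta+\xi$. Then
$$h(Y\mid X,\mathcal G)=h(W\mid\mathcal G)-I(W;X\mid\mathcal G),\qquad h(W\mid\mathcal G)\ge h(W\mid w,\mathcal G)=H(m).$$
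Apply the Gaussian log-Sobolev inequality (Gross, 1975) to the law of $X$ given $(W,\mathcal G)$. Since $\nabla_X\log p(W\mid X,\mathcal G)=\mathbb E[\xi\Delta^\top\mid X,W,\mathcal G]$, it gives
$$I(W;X\mid\mathcal G)\le\tfrac12\mathbb E\big\|\mathbb E[\xi\Delta^\top\mid X,W,\mathcal G]\big\|_F^2=\tfrac12\mathbb E\big[(\xi\cdot\xi')(\Delta\cdot\Delta')\big].$$
Here $(\xi',\Delta')$ is a conditionally independent copy given $(X,W,\mathcal G)$. We have $\mathbb E(\xi\cdot\xi')^2\le\mathbb E|\xi|^4\le3b^2$, and
$$\mathbb E(\Delta\cdot\Delta')^2=\mathbb E\|V_++(m_+-m)(m_+-m)^\top\|_F^2\le2\mathbb E\|V_+\|_F^2+8R^2\mathbb E|m_+-m|^2 .$$
Cauchy–Schwarz proves (b).

(c) Condition on $\mathcal G$. For the first example $(x,y)$, put $t=Vx\,(y-m\cdot x)$. Gaussian moments give
$$\mathbb E[(m_+-m)\cdot t]=\mathbb E[\Delta\cdot t]=\|V\|_F^2,\qquad \mathbb E|t|^2\le(1+12R^2)\|V\|_F^2 .$$
Apply Cauchy–Schwarz and average over $\mathcal G$. ∎

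### A.2 Proof of Theorem 2

We exchange examples for Gaussian precision, one block at a time. Put $Z_\gamma=\sqrt\gamma\,w+\zeta$ and $F(k,\gamma)=I(U;D_k,Z_\gamma)$. Let $m^0_k=\mathbb E[w\mid D_k,Z_\gamma]$. Let $m_k,V_k$ be the mean and covariance of $w$ given $(U,D_k,Z_\gamma)$. Define
$$\kappa_k(\gamma)=\mathbb E\|V_k\|_F^2,\qquad \delta_k(\gamma)=\mathbb E|m_{k+b}-m_k|^2=\mathbb E|w-m_k|^2-\mathbb E|w-m_{k+b}|^2 .$$

We use two Gaussian channel identities, conditionally on the other observations. The derivative of $I(w;Z_\gamma)$ is half the minimum mean squared error (Guo et al., 2005). The derivative of that error is $-\mathbb E\|\operatorname{Cov}(w\mid Z_\gamma)\|_F^2$ (Payaró & Palomar, 2009).

Since $F=I(U;D_k)+I(w;Z_\gamma\mid D_k)-I(w;Z_\gamma\mid U,D_k)$, these identities give
$$\partial_\gamma F=\tfrac12\mathbb E|m_k-m^0_k|^2\in[0,R^2/2],\qquad\int_0^\infty\kappa_k\le R^2. \tag{2}$$
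If $D'$ denotes the next $b$ examples, they also give
$$\int_0^\gamma\delta_k=2I(Z_\gamma;D'\mid U,D_k)\le2I(w;D'\mid U,D_k)\le bR^2. \tag{3}$$

Next,
$$\log\frac{1+|w-m_k^0|^2}{1+|w-m_k|^2}\le|m_k-m_k^0|^2+2\big|(w-m_k)\cdot(m_k-m_k^0)\big|.$$
The last inner product has second moment at most $4R^2\mathbb E\|V_k\|\le4R^2\kappa_k^{1/2}$.

The increment $F(k+b,\gamma)-F(k,\gamma)$ is the conditional entropy of the new labels without $U$, minus their conditional entropy with $U$. Bound the first by Lemma 1(a) with $u=m_k^0$, and the second by Lemma 1(b). This gives
$$F(k+b,\gamma)\le F(k,\gamma)+b\,\partial_\gamma F(k,\gamma)+C\big[\log2b+b\kappa_k^{1/4}+b(\kappa_{k+b}+\delta_k)^{1/2}\big]. \tag{4}$$

Let $\bar F(k,\gamma)=L^{-1}\int_\gamma^{\gamma+L}F(k,t)\,dt$. By (2), $|\partial_\gamma^2\bar F|\le R^2/(2L)$. Average (4) over the window, and use (2), (3), Jensen's inequality and Taylor's formula:
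$$\bar F(k+b,\gamma)\le\bar F(k,\gamma+b)+C\big[\log2b+bL^{-1/4}+b(b/L)^{1/2}+b^2/L\big].$$
Take $b=\lceil n^{2/5}\rceil$ and $L=n^{4/5}$. The bracket is then $O(bn^{-1/5})$. With $n_0=b\lfloor n/b\rfloor$, iteration yields
$$\bar F(n_0,0)\le\bar F(0,n_0)+Cn^{4/5}.$$
Each remaining example carries at most $R^2/2$ nats, and $F$ increases in $\gamma$. Hence $F(n,0)\le\bar F(n_0,0)+bR^2/2$. Finally, (2) gives $\bar F(0,n_0)\le F(0,n)+LR^2/2$. ∎

### A.3 Proof of Theorem 3

The scheme has the model generate its own pre-training data. It selects a prior from those data and applies Bayes' rule.

Fix $K\ge16$ with $\rho^2+8/K<1/\alpha$. Put $b=\lceil d^{2/5}\rceil$, $N=b\lceil Kd/b\rceil$ and $s=4/N$. For large $d$,
$$\nu^\circ:=N(0,\Gamma+2sI)\quad\text{has covariance}\preceq I/n. \tag{5}$$

**Step 1: sampling from the model.** Let $R'=R+2\rho$, and let $\mu'$ be $\mu$ conditioned on $|z|\le R'$. Gaussian concentration gives
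$$\mathbb E_\mu\big[(1+|z|^2)\mathbf 1\{|z|>R'\}\big]\le e^{-cd}.$$
Thus, at every context length, the Bayes risk under $\mu$ is at most that under $\mu'$ plus $Ce^{-cd}$. Also $\mu'\le\mu/(1-e^{-cd})$. So the projection of $f$ onto the ball of radius $R'$ is $\tau'$-trained for $\mu'$, where $\tau'=2\tau+Ce^{-cd}$.

Draw a standard Gaussian $N\times d$ design $A$, and generate labels in blocks of size $b$. For block $j$, call the projected model on all earlier blocks, obtaining $u_j$. Set the new labels to $A_ju_j$ plus noise drawn from $q$, defined with radius $R'$.

Compare this process with a true context generated by $z\sim\mu'$. In the true context, let $m_j$ be the posterior mean before block $j$, and put $\delta_j=\mathbb E|m_{j+1}-m_j|^2$, allowing one extra block. Martingale orthogonality gives $\sum_j\delta_j\le R'^2$. Since $t\mapsto\log(1+t^2)$ is 1-Lipschitz, $H(u_j)-H(m_j)\le b\sqrt{\tau'}/2$.

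By the chain rule and all three parts of Lemma 1, the divergence $\mathrm{KL}(\text{true}\,\|\,\text{generated})$ is at most
$$\sum_{j=1}^{N/b}C\big[b\sqrt{\tau'}+\log2b+b(\delta_j+\delta_{j+1})^{1/2}\big]\le C\kappa,\qquad \kappa:=d\sqrt\tau+d^{4/5}.$$
For randomized models, Jensen's inequality gives the same bound.

Now condition the design on $A^\top A\succeq(N/4)I$. This event has probability at least $1/2$. The divergence is an average of nonnegative terms over designs, so conditioning at most doubles it.

Output the least-squares coefficient plus independent $N(0,sI-(A^\top A)^{-1})$ noise. On a true context, this output has law $\mu'*N(0,sI)$. If $g_1$ is its law on a generated context, data processing gives
$$\mathrm{KL}\big(\mu'*N(0,sI)\,\|\,g_1\big)\le C\kappa. \tag{6}$$

**Step 2: a density from finitely many prompts.** Draw $M$ independent samples from $g_1$. Let $\hat g$ be their kernel density estimate with kernel $N(0,sI)$, and let $g=\mathbb E\hat g=g_1*N(0,sI)$. Let $\varphi$ be the density of $N(0,I/d)$, and put
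$$\hat Q=\frac{\hat g+\varphi}2,\qquad \Phi(t)=\frac{(2\pi s)^{-d/2}}{\varphi(t)}\le e^{Cd(1+|t|^2)}.$$
Always $g/\hat Q\le2\Phi$. Moreover $g(t)/\hat Q(t)\le4$ unless both $g(t)\ge\varphi(t)$ and $\hat g(t)<g(t)/2$. By Chebyshev's inequality, this exception has probability at most $4\Phi(t)/M$.

Choose $M=e^{O(d)}$ so that this probability is at most $e^{-d}$ whenever $|t|\le R'+1$. Under $t\sim\mu'*N(0,2sI)$, larger $|t|$ contributes $o(1)$ to $\mathbb E\log2\Phi(t)$. Therefore $\mathbb E\log(g/\hat Q)(t)\le\log4+o(1)$. Together with (6), this gives
$$\mathbb E\,\mathrm{KL}\big(\mu'*N(0,2sI)\,\|\,\hat Q\big)\le C\kappa.$$
After smoothing, the discarded part of $\mu$ also has density at most $2\Phi\hat Q$. By convexity and the tail bound of Step 1, restoring it adds $o(1)$. Hence
$$\mathbb E\,\mathrm{KL}(\pi*\nu^\circ\,\|\,\hat Q)\le C\kappa. \tag{7}$$
We have used $MN/b=e^{O(d)}$ prompts.

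**Step 3: selecting a prior.** Let $P_\pi$ be the law of $D_n$ under $\pi$. We claim that some prior $\hat\pi$ on $\mathbb B$, depending only on $\hat Q$, satisfies
$$\mathrm{KL}(P_\pi\|P_{\hat\pi})\le\mathrm{KL}(\pi*\nu^\circ\|\hat Q)+Cn^{4/5}\quad\text{for all }\pi. \tag{8}$$

Let $U$ be a random prior with finitely supported law $\Lambda$, let $w\sim U$, and put $\bar\pi=\mathbb EU$. With independent $r^\circ\sim\nu^\circ$, Theorem 2 and (5) give
$$\mathbb E_\Lambda\mathrm{KL}(P_U\|P_{\bar\pi})=I(U;D_n)\le I(U;w+r^\circ)+Cn^{4/5}\le\mathbb E_\Lambda\mathrm{KL}(U*\nu^\circ\|\hat Q)+Cn^{4/5}.$$
Consider the function
$$(\Lambda,\hat\pi)\mapsto\mathbb E_\Lambda\big[\mathrm{KL}(P_U\|P_{\hat\pi})-\mathrm{KL}(U*\nu^\circ\|\hat Q)\big].$$
It is finite and affine in $\Lambda$. It is convex and lower semicontinuous in $\hat\pi$, on the weakly compact convex set of priors. The minimax theorem (Fan, 1953) therefore exchanges $\sup_\Lambda$ and $\min_{\hat\pi}$, which proves (8). The supremum is jointly lower semicontinuous in $\hat\pi$ and the samples, so a minimizer can be chosen measurably.

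**Step 4: prediction.** Let $m_k$ and $\hat m_k$ be the posterior means given $D_k$ under $\pi$ and $\hat\pi$. Let $p_k$ and $\hat p_k$ be the corresponding laws of the next example $(x,y)$.

For a unit vector $a$, the statistic $y(a\cdot x)$ has means $a\cdot m_k$ and $a\cdot\hat m_k$ under these laws. Its second moments are at most $1+3R^2$. By Cauchy–Schwarz,
$$|m_k-\hat m_k|^2\le C\int\big(\sqrt{p_k}-\sqrt{\hat p_k}\big)^2\le C\,\mathrm{KL}(p_k\|\hat p_k).$$
The chain rule, (7) and (8) now give $\sum_{k<n}\mathbb E|m_k-\hat m_k|^2\le C\kappa$.

Put $n'=\lfloor(1-\eta)n\rfloor$, and output the average of $\hat m_k$ over $n'\le k<n$. Since $\hat\pi$ is independent of the test task,
$$\mathbb E|w-\hat m_k|^2=\operatorname{mmse}_\pi(k)+\mathbb E|m_k-\hat m_k|^2.$$
By convexity, the risk is at most $\operatorname{mmse}_\pi(n')+C\kappa/(\eta n)$. ∎

## B LOWER BOUNDS

### B.1 Tools

**Lemma 2 (Stability).** *Let $\mu,\hat\mu$ have fourth moments at most $K^2$ and total variation distance at most $\theta$. If $\hat f$ is $\tau$-accurate for $\hat\mu$, then its projection $f$ onto the ball of radius $(K^2/\theta)^{1/4}$ is $(2\tau+11K\sqrt\theta)$-accurate for $\mu$.*

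*Proof.* Fix a design. By maximal coupling and Cauchy–Schwarz, any estimator with values in that ball has risks under $\mu$ and $\hat\mu$ differing by at most $4K\sqrt\theta$. Under its own prior, a posterior mean moves by at most $K\sqrt\theta$ in mean square when projected.

Hence the risk of $f$ under $\mu$ exceeds the Bayes risk under $\hat\mu$ by at most $2\tau+6K\sqrt\theta$. Using the projected posterior mean for $\mu$ as an estimator under $\hat\mu$ shows that this Bayes risk exceeds the one under $\mu$ by at most $5K\sqrt\theta$. ∎

For a random pair $(a,o)$, let $L(a,o)$ be its joint density relative to the product of its marginals. The next lemma is a vector form of soft covering (Han & Verdú, 1993; Chatterjee & Diaconis, 2018).

**Lemma 3.** *Let $a_1,\dots,a_M$ be independent copies of $a$, independent of $o$. For vector-valued $\psi$ and any $T>0$,*
$$\mathbb E\Big|\frac1M\sum_jL(a_j,o)\psi(a_j,o)-\mathbb E[\psi(a,o)\mid o]\Big|\le\big(\mathbb E|\psi(a,o)|^2\big)^{1/2}\Big(\sqrt{T/M}+2\sqrt{\mathbb P(L(a,o)>T)}\Big).$$

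*Proof.* Split $\psi$ according to whether $L\le T$. The centered average for the first part has second moment at most $T\,\mathbb E|\psi(a,o)|^2/M$. For the second part, the average and its conditional mean each have expected norm at most $\mathbb E[|\psi(a,o)|\mathbf 1\{L>T\}]$. Apply Cauchy–Schwarz. ∎

**Gaussian information densities.** Suppose $(a,o)$ is jointly Gaussian, with $a\in\mathbb R^d$ and finite mutual information. Diagonalizing by canonical correlations $\varrho_i\in[0,1)$ gives
$$\log L=I(a;o)+\tfrac12\sum_{i\le d}\varrho_i(g_i^2-g_i'^2),$$
where the $g_i,g_i'$ are independent standard normals. Therefore
$$\mathbb P\big(|\log L-I(a;o)|>td\big)\le2e^{-c(t)d}. \tag{9}$$

Let $w\sim N(0,Q)$, where $dQ$ is a fixed multiple of a projection of rank $\lfloor\beta d\rfloor$. Conditionally on $X$, (9) applies to $(w,Y)$, with information $\frac12\log\det(I+XQX^\top)$. By the Marchenko–Pastur law, $d^{-1}\log L$ converges in probability to a constant that is continuous in $\alpha$.

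Given $\delta$, fix $P\in(0,R^2)$ with $\mathcal R(P)>\mathcal R(R^2)-\delta/2$, and put $p=P/d$. Let $I_0>0$ be the limiting constant for $Q=pI$.

**Random priors.** Both constructions use the uniform law $\pi^\circ$ on $e^{O(d)}$ random codewords, each marginally $N(0,pI)$. Obtain $\pi$ by replacing the codewords outside $\mathbb B$ with $0$. With probability $1-o(1)$, all codewords have norm $O(1)$ and $\mathrm{TV}(\pi,\pi^\circ)\le e^{-cd}$.

We may assume $\hat w\in\mathbb B$, since projection reduces the loss. Replacing $\pi^\circ$ by $\pi$, or discarding codebooks of total probability $o(1)$, then changes average risks by $o(1)$. To obtain (1) for a fixed codebook, it therefore suffices to show three things:

- **Accuracy:** with probability $1-o(1)$, the model is $e^{-cd}$-accurate for $\pi*\nu$.
- **Decoding:** the true codeword can be identified from $\lfloor(1-c)n\rfloor$ examples with average error probability $o(1)$.
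- **Failure:** the scheme's risk under $\pi^\circ$, averaged over codebooks, is at least $\mathcal R(P)-o(1)$.

### B.2 Proof of Theorem 4

**Construction.** Choose $g\in(1/\alpha,\rho^2)$. For some $\beta>0$, the matrix $\Gamma$ has at least $\beta d$ eigenvalues above $g/d$. Let $\Pi$ project onto $\lfloor\beta d\rfloor$ corresponding eigenvectors. Put $Q=t\Pi/d$ with $0<t<P$, and let $I_1$ be the limiting information constant for this $Q$.

The inequalities $x-x^2/2\le\log(1+x)\le x$ and the first two Wishart moments give
$$\frac{t\alpha\beta}2-\frac{t^2\alpha\beta(\alpha+\beta)}4\le I_1\le\frac{t\alpha\beta}2 .$$
For $u\sim N(0,Q)$ and independent $r\sim\nu$, we have $I(u;u+r)\le t\beta d/(2g)$. Since $\alpha>1/g$, for small $t$ we can choose rates $s_0,s_1>0$ with
$$\frac{t\beta}{2g}<s_1<I_1,\qquad I_0-I_1<s_0<I_0-s_1. \tag{10}$$

Draw centers $a_j\sim N(0,pI-Q)$ for $j\le M_0=\lceil e^{s_0d}\rceil$. Draw offsets $u_{jk}\sim N(0,Q)$ for $k\le\lceil e^{s_1d}\rceil$. All draws are independent, and the codewords are $a_j+u_{jk}$. The model is the Bayes predictor for
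$$\hat\mu=M_0^{-1}\sum_jN(a_j,Q+\Gamma),$$
projected as in Lemma 2 with a deterministic radius. It depends only on the centers.

**Accuracy.** Apply Lemma 3 to $(u,u+r)$, with $\psi=1$ and $d^{-1}\log T$ fixed strictly between $t\beta/(2g)$ and $s_1$. By (9) and convexity, $\mathbb E\,\mathrm{TV}(\pi^\circ*\nu,\hat\mu)\le e^{-cd}$. The centers also have norm $O(1)$ with probability $1-o(1)$. Markov's inequality and Lemma 2 give the claim.

**Decoding.** Densities below refer to the Gaussian experiment $w=a+u$, with independent $a\sim N(0,pI-Q)$ and $u\sim N(0,Q)$. For small $\delta'>0$, search for a pair $(j,k)$ such that
$$\frac{p(Y\mid X,a_j+u_{jk})}{p(Y\mid X)}>e^{(s_0+s_1+\delta')d},\qquad \frac{p(Y\mid X,a_j+u_{jk})}{p(Y\mid X,a=a_j)}>e^{(s_1+\delta')d}.$$
For the true pair, the normalized logarithms tend to $I_0$ and $I_1$. By (10) it passes with probability $1-o(1)$. By continuity in $\alpha$, this remains true with $\lfloor(1-c)n\rfloor$ examples for small $c$.

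For a wrong center, the first ratio has mean one. For the true center with a wrong offset, the second ratio has mean one. Markov's inequality and a union bound show that some wrong pair passes with probability $O(e^{-\delta'd})$.

**Failure.** In the Gaussian experiment, put $o=(X,Y)$, $m(o)=\mathbb E[w\mid o]$ and $\psi(a,o)=\mathbb E[w\mid a,o]-m(o)$. Then $\mathbb E[\psi\mid o]=0$ and $\mathbb E|\psi|^2\le P$. The density $L(a,o)$ is the quotient of the two ratios above, so $d^{-1}\log L(a,o)\to I_0-I_1<s_0$.

Let $\mathcal A$ be the list of centers. In the coded experiment, $(\mathcal A,o)$ has density $M_0^{-1}\sum_jL(a_j,o)$ relative to the product of its marginals. Averaging over the offsets,
$$\mathbb E[w-m\mid\mathcal A,o]=\frac{\sum_jL(a_j,o)\psi(a_j,o)}{\sum_jL(a_j,o)} .$$
Changing to the product measure cancels the denominator. Lemma 3 then gives $\mathbb E\big|\mathbb E[w-m\mid\mathcal A,o]\big|=o(1)$.

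The output $\hat w\in\mathbb B$ depends only on $(\mathcal A,o)$ and independent randomness. The marginal law of $(w,o)$ is that of the Gaussian experiment, so $\mathbb E[m\cdot(w-m)]=0$. Hence
$$\mathbb E|\hat w-w|^2\ge\mathbb E|w-m|^2-2\,\mathbb E[\hat w\cdot(w-m)]=\mathcal R(P)-o(1). \qquad ∎$$

### B.3 Proof of Theorem 5

**No prompt matches the unconfounded posterior.** Under $w\sim N(0,pI)$, let $\phi_0$ be the prior density and $\phi$ the posterior density given $D_n$. The precision of $\phi$ is $I/p+X^\top X$.

For a prompt $(A,v)$, let $\phi_{A,v}$ be the posterior density of $w$ in the experiment $v=A(w+r)+\xi$. Whatever the prompt, its precision satisfies
$$I/p+A^\top(I+A\Gamma A^\top)^{-1}A\preceq J:=I/p+\Gamma^{-1}. \tag{11}$$

Since $\lambda>1$, there are $\beta,t>0$ for which the following event $\mathcal E$ has probability $1-o(1)$: on some subspace of dimension at least $\beta d$,
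$$|Xu|^2\ge(1+t)\,u^\top\Gamma^{-1}u .$$
Also $J\preceq(1+\|\Gamma\|/p)\Gamma^{-1}\preceq C\Gamma^{-1}$. On that subspace, the precision of $\phi$ is therefore at least $(1+t')J$, for a constant $t'>0$.

Let $\sigma_i$ be the generalized eigenvalues of the precision of $\phi$ relative to that of $\phi_{A,v}$. By (11) and Courant–Fischer, at least $\beta d$ of them are at least $1+t'$. On $\mathcal E$, the formula for the Gaussian Hellinger affinity gives
$$\int\sqrt{\phi\,\phi_{A,v}}\le\prod_i\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\le e^{-ad}$$
for every prompt, with a constant $a\in(0,I_0)$. By Markov's inequality,
$$\mathbb P_{w\sim\phi}\big(\phi_{A,v}(w)>e^{-ad}\phi(w)\big)\le e^{-ad/2}. \tag{12}$$

**Construction, accuracy and decoding.** Draw $M=\lceil e^{(I_0-a/4)d}\rceil$ independent codewords $w_j\sim N(0,pI)$. Put $\theta=e^{-ad/8}$ and
$$\hat\mu\;\propto\;M^{-1}\sum_jN(w_j,\Gamma)+\theta\,N(0,pI+\Gamma).$$
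The model averages $k=\lceil1/\theta\rceil$ independent posterior draws under $\hat\mu$, then projects as in Lemma 2 with a deterministic radius.

The average is $O(\theta)$-accurate for $\hat\mu$, and $\mathrm{TV}(\pi^\circ*\nu,\hat\mu)\le\theta$. Lemma 2 gives accuracy. The code has rate below $I_0$, so the first likelihood-ratio test of Appendix B.2, with threshold $e^{(I_0-a/8)d}$, gives decoding.

**Failure.** Let $j^*$ index the true codeword $w$. Consider a *reference run* of the scheme, in which component $j^*$ is deleted from $\hat\mu$. Given $D_n$, the index $j^*$, the other codewords and this entire run, $w$ still has density $\phi$. The reference output therefore has risk at least $\mathcal R(P)-o(1)$.

At a prompt $(A,v)$, the components of $\hat\mu$ have posterior weights proportional to $\phi_{A,v}(w_j)/(M\phi_0(w_j))$ and $\theta$. The real and reference answers thus have total variation distance at most
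$$\frac{k}{\theta M}\cdot\frac{\phi(w)}{\phi_0(w)}\cdot\frac{\phi_{A,v}(w)}{\phi(w)}. \tag{13}$$

With probability $1-o(1)$, both $\mathcal E$ and $\phi(w)/\phi_0(w)\le e^{(I_0+a/4)d}$ hold. Suppose the scheme uses $T\le e^{ad/8}$ prompts. By (12) and a union bound, outside a further event of probability $Te^{-ad/2}$, the last factor in (13) is at most $e^{-ad}$ at every prompt of the reference run. Then (13) is at most $2e^{-ad/4}$ at each such prompt.

Couple the answers maximally, one prompt at a time. The two runs differ with probability at most
$$o(1)+Te^{-ad/2}+2Te^{-ad/4}=o(1).$$
Both outputs lie in $\mathbb B$ and $\mathbb E|w|^4=O(1)$, so their risks differ by $o(1)$. ∎

## C THE ONE-PROMPT METHOD AND THE MAIN THEOREM

### C.1 Proof of Theorem 6

Since $X\Gamma X^\top+B=\Sigma$, we may realize the noise as
$$\xi^\circ=X(r-\bar r)+B^{1/2}\xi,$$
with $r\sim\nu$, standard Gaussian $\xi$, and $w$ all independent. The prompt is then exactly $(A,Az+\xi)$, with $A=B^{-1/2}X$ and $z=w+r\sim\mu$. Hence $u$ is within $\tau$ in mean square of $u^*=\mathbb E[z\mid Y]-\bar r$.

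Gaussian conditioning gives $\mathbb E[r-\bar r\mid w,Y]=\Gamma X^\top\Sigma^{-1}(Y-Xw)$. With $m=\mathbb E[w\mid Y]$, it follows that
$$u^*=m+\Gamma X^\top\Sigma^{-1}(Y-Xm),\qquad Y-Xu^*=B\Sigma^{-1}(Y-Xm).$$
Thus $m=u^*-\Gamma X^\top B^{-1}(Y-Xu^*)$, and
$$\hat w-m=(I+\Gamma X^\top B^{-1}X)(u-u^*). \qquad ∎$$

### C.2 Proof of Proposition 1

Since $\pi$ is centered, the empty prompt returns $\hat r$ with $\mathbb E|\hat r-\bar r|^2\le\tau$.

Let $(X,Y)$ be the first $n'=\lfloor(1-\eta)n\rfloor$ examples. For each $s\in\{1/d,2/d,\dots,1\}$, run the one-prompt method with $\hat r$, $\Gamma_s=sI/d$ and $B_s=I-X\Gamma_sX^\top$. Project each result onto $\mathbb B$, and use $0$ if $B_s$ is not positive definite.

Fix $s$ with $|s-\rho^2|\le1/d$. With probability $1-o(1)$, we have $B_s\succeq cI$ and $\|X\|\le C\sqrt d$. On this event, define
$$Y^*=Xw+X(r-\bar r)+B_s^{1/2}\xi,\qquad Y'=Y^*+X(\bar r-\hat r).$$
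The noise covariance of $Y^*$ is $\Sigma=B_s+X\Gamma X^\top$, which satisfies $\|\Sigma-I\|_F=O(d^{-1/2})$. Given $(w,X,\hat r)$, the laws of $Y$, $Y^*$ and $Y'$ are therefore within total variation $O(d^{-1/2}+\sqrt d\,|\hat r-\bar r|)$. This has expectation $o(1)$.

Candidate $s$, applied to $Y'$, uses the same prompt and the same residual as the method of Theorem 6 applied to $Y^*$. Before projection, their outputs differ by $\bar r-\hat r$ plus $(\Gamma-\Gamma_s)X^\top B_s^{-1}$ times that residual. The matrix has norm $O(d^{-3/2})$, and the residual has second moment $O(d)$. So the difference is $o(1)$ in mean square.

Losses are bounded after projection. Theorem 6 and the total variation bound thus show that candidate $s$ has risk at most $\operatorname{mmse}_\pi(n')+o(1)$.

Finally, select the candidate with least squared error on the remaining examples. These losses are uniformly sub-exponential. By Bernstein's inequality and a union bound, selection adds $O(\sqrt{\log d/(\eta n)})=o(1)$ to the risk. ∎

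### C.3 Proof of Theorem 1

Suppose $\lambda<1$. With probability $1-o(1)$, we have $B\succeq\frac{1-\lambda}2I$ and $\|X\|\le C\sqrt d$. Use Theorem 6 on this event, and output $0$ otherwise. The risk is at most $\operatorname{mmse}_\pi(n)+C\tau+o(1)$, so one prompt suffices. Zero prompts do not: point-mass priors have Bayes risk zero, while the minimax risk without the model tends to $\mathcal R(R^2)>0$.

If $\alpha\rho^2<1$, Theorem 3 gives $T_d(\eta)\le e^{Cd}$, because every $\tau$-accurate model is $\tau$-trained.

For the lower bounds, apply Theorem 5 when $\lambda>1$ and Theorem 4 when $\alpha\rho^2>1$, with $\delta=\mathcal R(R^2)/4$. For large $d$ we have $e^{-cd}\le\tau$, so the models constructed there are $\tau$-accurate. If $\eta\le\min(c,\delta)$, then (1) gives risk at least $3\delta$, whereas an $\eta$-repair would have risk at most $2\delta$. ∎
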